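# OVERLAPPING GRAINS WITH AN UNKNOWN GERM PROCESS: CONDITIONS FOR UNIQUENESS OF THE GRAIN DISTRIBUTION AND HORVITZ-THOMPSON TYPE ESTIMATION FOR BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent, identically distributed compact grains are attached to the points of a stationary point process of unknown distribution, and only their union is observed. Grains may overlap or be completely hidden. We first consider connected grains that can be arbitrarily small and germ processes with a pair correlation function. We prove that the law of the union determines the grain distribution if either the grains have uniformly thin boundaries (convex grains do) or the nearest-neighbour distance of the germs is unbounded. If all components of the union are bounded, the law of the germ process is determined as well. For balls in dimension $d\ge2$ with ergodic germs, we then estimate the conditional radius distribution function on a compact interval of positive radii on which it has a positive Lipschitz density. Under a visibility condition and a local moment condition, and without any mixing assumption, the estimator obeys a functional central limit theorem with the square root of the window volume as rate. This yields an asymptotically exact confidence band and Kolmogorov-Smirnov test.

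Keywords: germ-grain model, overlapping grains, typical grain, identifiability, Horvitz-Thompson type estimator, weak convergence, Kolmogorov-Smirnov test

Mathematics Subject Classification: Primary 60 D 05, 62 M 30; Secondary 60 G 55, 62 G 30

## 1 Introduction and Preliminaries

Let $\Psi=\sum_{i\ge1}\delta_{X_i}$ be a simple stationary point process on $\mathbb R^d$ with intensity $\lambda\in(0,\infty)$. Let $\Xi_0,\Xi_1,\dots$ be i.i.d. non-empty compact sets with distribution $Q$, independent of $\Psi$. They define the *germ-grain model*

$$\Xi=\bigcup_{i\ge1}(\Xi_i+X_i).\tag{1.1}$$

We fix a measurable centre function with $c(K)\in K$ and $c(K+x)=c(K)+x$, and require $c(\Xi_0)=o$. We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\oplus$ for Minkowski addition. Throughout, $\mathsf E|\Xi_0\oplus B(o,1)|<\infty$. By Campbell's theorem, a compact set $K$ is then hit by only finitely many grains, and

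$$\sum_{i\ge1}q_K(X_i)<\infty\quad\text{a.s.},\qquad\text{where}\quad q_K(x):=\mathsf P\big((\Xi_0+x)\cap K\ne\emptyset\big).\tag{1.2}$$

Under the Palm probability $\mathsf P^o$ there is a germ $X_0=o$ with grain $\Xi_0$, and $\Psi^!$ denotes the other germs. Relation (1.2) also holds $\mathsf P^o$-a.s. For background see [14].

Nonparametric inference on $Q$ is well developed in two situations. In the first, overlaps do not obstruct the measurement of individual grains. Here Heinrich and Pawlas [7] proved a Brownian bridge limit for a Horvitz-Thompson type empirical distribution function (df). Their Kolmogorov-Smirnov test needs no model for $\Psi$.

In the second, grains overlap freely but $\Psi$ is Poisson. For this Boolean model the capacity functional determines $\lambda Q$, see [11], [14]. Radius distributions were estimated in [12], [8] and, closest to our work, by Hug, Last, Pawlas and Weil [9], who proved asymptotic normality. The one-dimensional version is the inference from busy periods of an $M/G/\infty$ queue [2]. These methods use the Poisson assumption to compute the effect of hiding. For other germs, the work known to us estimates parameters of specific models [5], [4] or tests the fit of a model as a whole [6].

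We ask whether $Q$ can be recovered when the grains overlap *and* the law of $\Psi$ is unknown. The chance of seeing a grain then depends on its neighbours, and it may hide those very neighbours. Indeed, the answer is negative without some assumptions, see Section 5.

In Section 2 we prove that the law of $\Xi$ determines $Q$ for connected grains that can be arbitrarily small, provided $\Psi$ has a pair correlation function and one of two further conditions holds (Theorem 1). One of these holds for all convex grains, the other for all Cox processes. The idea is that the tiny components of $\Xi$ form an independent thinning of the uncovered germs, and so reveal enough about $\Psi$.

In Section 3 we construct an empirical df for the radii of overlapping balls on an interval $[a,b]\subset(0,\infty)$. For $d\ge2$ and ergodic germs, and under the smoothness, visibility and moment conditions (B1)–(B3), we prove its weak convergence at the rate obtained in [7] (Theorem 2). The sampling bias is unknown, but its logarithmic derivative turns out to be a ratio of two observable measures. Section 4 contains the resulting test. To our knowledge, these are the first results of either kind that allow both overlaps and a nonparametric germ process.

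## 2 Uniqueness of the Grain Distribution

In this section $d\ge1$ and all grains are connected. We use the following conditions.

**(S)** $p(\varepsilon):=\mathsf P(\operatorname{diam}\Xi_0<\varepsilon)>0$ for every $\varepsilon>0$.

**(P)** $\mathsf E^o\Psi^!(\cdot)=\lambda\int_{(\cdot)}g(y)\,dy$ for a locally integrable pair correlation function $g$.

**(T)** For every $r>0$, the $Q$-essential supremum of $|\partial K\oplus B(o,\eta)|$ over $\{\operatorname{diam}K<r\}$ tends to $0$ as $\eta\downarrow0$.

**(N)** $\mathsf P^o\big(\Psi^!(B(o,r))=0\big)>0$ for every $r>0$.

Condition (T) holds for convex grains and for unions of a bounded number of convex sets. Condition (N) holds for Cox processes and places no restriction on the shapes.

**Theorem 1:** *Let $(\Psi,Q)$ and $(\Psi',Q')$ define two models* (1.1) *with connected grains, both satisfying* (S) *and* (P). *Assume that both satisfy* (T) *or both satisfy* (N). *If the two union sets have the same distribution, then $Q=Q'$. If, in addition, all connected components of the union are a.s. bounded, then $\Psi$ and $\Psi'$ have the same distribution.*

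**Proof:** Primes mark quantities of the second model.

*Step 1: Tiny components.* Let $A$ be bounded and open with $|\partial A|=0$. Let $\Psi_A$ be the set of germs in $A$, and $\Xi^A$ the union of the grains whose germs lie outside $A$. Put

$$G_A=\{\Xi^A\cap\bar A=\emptyset\},\qquad E_A=\{\Xi\cap\partial A=\emptyset\}.$$

Grains are connected and contain their germs. Hence $E_A$ occurs exactly when $G_A$ occurs and all grains with germs in $A$ lie in $A$. In that case $\Xi\setminus A=\Xi^A$. Almost surely no germ lies on $\partial A$, so (S) and (1.2) give

$$h_A(\Psi):=\mathsf P(G_A\mid\Psi)=\prod_{y\in\Psi\setminus A}\big(1-q_{\bar A}(y)\big)>0\quad\text{a.s.}\tag{2.1}$$

For $k\ge0$ define the finite measure

$$J_{A,k}=\mathsf P\big(G_A,\ \Psi(A)=k,\ (\Psi_A,\Xi^A)\in\cdot\,\big).$$

Let $E_{A,k,\varepsilon}$ be the event that $E_A$ occurs and $\Xi\cap A$ has exactly $k$ components, all of diameter less than $\varepsilon$. Let $\zeta$ be the set of their centres. We claim that, on every measurable set,

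$$p(\varepsilon)^{-k}\,\mathsf P\big(E_{A,k,\varepsilon},\ (\zeta,\Xi\setminus A)\in\cdot\,\big)\underset{\varepsilon\downarrow0}{\longrightarrow}J_{A,k}.\tag{2.2}$$

Condition on $\Psi$ and $\Xi^A$. The event $E_{A,k,\varepsilon}$ requires that $\Psi(A)\ge k$ and that all grains with germs in $A$ have diameter less than $\varepsilon$. Its conditional probability is therefore at most $p(\varepsilon)^k$. For small $\varepsilon$, depending on $\Psi_A$, such grains are pairwise disjoint and lie in $A$. The conditional probability is then $p(\varepsilon)^k\mathbf 1_{G_A}\mathbf 1\{\Psi(A)=k\}$, and $\zeta=\Psi_A$ on the event. Dominated convergence proves (2.2).

The probability in (2.2) is the same in both models. For a small ball $A$, condition (P) gives

$$\mathsf P(\Psi(A)=1)\ge\mathsf E\Psi(A)-\mathsf E\,\Psi(A)(\Psi(A)-1)>0,$$

and likewise for $\Psi'$. By (2.1), both $J_{A,1}$ and $J'_{A,1}$ are then non-zero. Thus $p'(\varepsilon)/p(\varepsilon)$ tends to some $\kappa\in(0,\infty)$, and

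$$J_{A,k}=\kappa^kJ'_{A,k}\qquad\text{for all }A\text{ and }k.\tag{2.3}$$

By symmetry we may assume $\kappa\ge1$. Put

$$\mu=Q'/\kappa,\qquad\Delta=Q-\mu,\qquad\nu=Q+\mu,\qquad Q_t=tQ+(1-t)\mu\quad(0\le t\le1).$$

Each $Q_t$ has mass at most one. We show that $\Delta=0$, which implies $\kappa=1$ and $Q=Q'$.

*Step 2: A linear equation for $\Delta$.* Suppose $\Delta\ne0$, and write $\Delta=\chi\,|\Delta|$ with a measurable sign $\chi\in\{-1,1\}$. Let $r_0$ be the $|\Delta|$-essential infimum of the diameter. Call a set *small* if its diameter is less than $r_0$. Fix $r>r_0$. If $r_0=0$, take $r$ so small that

$$\mathsf P^o\big(\Psi^!(B(o,4r))=0\big)>0.\tag{2.4}$$

Let $A$ be the interior of $B(o,2r)$. Let $U$ be an open set with $o\in U$ and $\operatorname{diam}U<r$, to be chosen in Step 4.

For a finite union $Z$ of grains, put $T(Z)=\chi(D-c(D))$ if $Z\subset A$, if $Z$ has exactly one component $D$ that is not small, and if $D\subset U$. Otherwise put $T(Z)=0$. By (2.3), the observable mean $\mathsf E\,\mathbf 1_{E_A}T(\Xi\cap A)$ equals $\Phi(1)$ in the first model and $\Phi(0)$ in the second, where

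$$\Phi(t)=\mathsf E\Big[h_A(\Psi)\int T\Big(\bigcup_{y\in\Psi_A}(L_y+y)\Big)\prod_{y\in\Psi_A}Q_t(dL_y)\Big].$$

The derivative of the integrand is bounded by $2\Psi(A)$, so we may differentiate under the expectation. The refined Campbell theorem gives

$$0=\Phi(1)-\Phi(0)=\lambda\int_A\!\int\!\!\int T\big((K+x)\cup Z_\gamma\big)\,\pi_x(d\gamma)\,\Delta(dK)\,dx.\tag{2.5}$$

Here $Z_\gamma$ is the union of a finite family $\gamma$ of grains, and

$$\pi_x=\int_0^1\mathsf E^o\Big[h_A(\Psi^!+x)\int\mathbf 1\{(L_y+y)_y\in\cdot\,\}\prod_{y\in(\Psi^!+x)\cap A}Q_t(dL_y)\Big]dt.$$

For $|\Delta|$-almost every $K$, the set $K$ is not small, so the integrand in (2.5) vanishes unless $K+x\subset U$. For such pairs $(x,K)$ define:

- $\alpha(x,K)$, the $\pi_x$-measure of the event that $Z_\gamma\subset A$, that $K+x$ is a component of $(K+x)\cup Z_\gamma$, and that all other components are small;
- $\beta(x,K)$, the $\pi_x$-measure of the event that some grain of $\gamma$ is contained in $U$ but not in $K+x$.

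On the first event $T=\chi(K)$. Outside both events $T=0$. Hence (2.5) yields

$$\int\!\!\int\mathbf 1\{K+x\subset U\}\,\big(\alpha(x,K)-\beta(x,K)\big)\,|\Delta|(dK)\,dx\le0.\tag{2.6}$$

*Step 3: A lower bound for $\alpha$.* We show that $\alpha\ge\alpha_0$ almost everywhere in (2.6), with $\alpha_0>0$ independent of $U$. Note that $K\subset B(o,r)$ and $\bar A-x\subset B(o,3r)$. Let $\Omega_M$ be the event that

$$\Psi^!(B(o,4r))\le M\qquad\text{and}\qquad\prod_{y\in\Psi^!,\ \|y\|>4r}\big(1-q_{B(o,3r)}(y)\big)\ge1/M.$$

By (S) and (1.2), $\mathsf P^o(\Omega_M)\to1$ as $M\to\infty$. If (2.4) holds, the empty family $\gamma$ already contributes at least $M^{-1}\mathsf P^o(\Omega_M,\Psi^!(B(o,4r))=0)$ to $\alpha$. This is positive for large $M$.

If (2.4) fails, then $r_0>0$ and both models satisfy (T). Fix an integer $M\ge1$ with $\mathsf P^o(\Omega_M)\ge3/4$. By (T) and the local integrability of $g$, there is $\eta\in(0,r_0/M)$ such that

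$$\mathsf P^o\Big(\Psi^!\text{ has a point within distance }\eta\text{ of }\partial K\cup\partial(A-x)\Big)\le\tfrac14$$

for all $\|x\|\le r$ and $\nu$-almost all $K$ with $\operatorname{diam}K<r$.

Suppose that $\Omega_M$ occurs and that there is no such point. Give every point of $\Psi^!$ in $B(o,4r)$ a grain of diameter less than $\eta$. These grains miss both boundaries. Being connected, each lies in $K$ or is disjoint from $K$. Those disjoint from $K$ form components of diameter at most $M\eta<r_0$. Since $Q_t\ge tQ$, we obtain

$$\alpha(x,K)\ge\frac1{2M}\int_0^1\big(t\,p(\eta)\big)^M\,dt>0.$$

*Step 4: The choice of $U$.* For a compact or bounded open set $S$ put

$$\Theta(S)=\int\!\!\int\mathbf 1\{L+y\subset S\}\,dy\,\nu(dL)\le2|S|.$$

This functional is monotone and translation invariant, and $\Theta(K\oplus B(o,\eta))\downarrow\Theta(K)$ as $\eta\downarrow0$ for compact $K$. Let $\theta_0$ be its $|\Delta|$-essential infimum over $\{\operatorname{diam}K<r\}$, and let $\varepsilon>0$.

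Every $K$ with $\operatorname{diam}K<r$ and $\Theta(K)<\theta_0+\varepsilon$ lies in a finite union of open rational balls satisfying the same two inequalities. There are countably many such unions. So one of them, which we take as $U$, has $|\Delta|(\{K:K\subset U\})>0$. In particular $o\in U$. As $U$ is open, the domain of integration in (2.6) has positive measure.

Almost everywhere on this domain, the set $\{(y,L):L+y\subset U,\ L+y\not\subset K+x\}$ has $dy\otimes\nu$-measure $\Theta(U)-\Theta(K)<\varepsilon$. Bounding $\beta$ by the mean number of such grains and using (P), we get, for every $u>0$,

$$\beta(x,K)\le\lambda\int\!\!\int\mathbf 1\{L+y\subset U,\ L+y\not\subset K+x\}\,g(y-x)\,dy\,\nu(dL)\le\lambda u\varepsilon+2\lambda\int_{B(o,r)}g\,\mathbf 1\{g>u\}\,dy.$$

Choose first $u$ large and then $\varepsilon$ small, so that $\beta\le\alpha_0/2$. This contradicts (2.6). Therefore $Q=Q'$ and $J_{A,k}=J'_{A,k}$ for all $A$ and $k$.

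*Step 5: The germ process.* On $E_A$, the joint distribution of $(\Psi_A,\Xi)$ is determined by $Q$ and the measures $J_{A,k}$. It is thus the same in both models. Fix a closed ball $B$, and enumerate as $A_1,A_2,\dots$ the finite unions of open rational balls that contain $B$.

If all components of $\Xi$ are bounded, then $B$ together with the components hitting it is a compact set at positive distance from the rest of $\Xi$. Hence some $E_{A_j}$ occurs. The first such index is a function of $\Xi$. Summing over its values shows that $\Psi\cap B$ and $\Psi'\cap B$ have the same law. □

**Remark 1:** If $\Psi$ is ergodic, so is $\Xi$. Within either class of Theorem 1, almost every single realization of $\Xi$ in $\mathbb R^d$ then determines $Q$.

**Remark 2:** For $d=1$ and $\Xi_0=[0,S]$, the set $\Xi$ is the busy time of a stationary $G/GI/\infty$ queue. Consider queues with finite mean service time, finite busy periods, arrivals satisfying (P), and arbitrarily short service times. Among them, the law of the busy/idle pattern determines both the service distribution and the law of the arrival process.

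## 3 Weak Convergence of an Empirical Radius Distribution Function

From now on $d\ge2$, $\Psi$ is ergodic and $\Xi_i=B(o,R_i)$, so that $\mathsf ER_0^d<\infty$. None of (S), (P), (N) is assumed. Fix $I=[a,b]$ with $0<a<b<\infty$. Our target is

$$F(t)=\mathsf P(R_0\le t\mid R_0\in I),\qquad t\in I.$$

If the radii lie in $I$, this is the whole radius df. We observe $\Xi\cap W_n$ for convex compact windows $W_n$ whose inradii tend to infinity. Put

$$V_n=\{x:B(x,b+1)\subset W_n\},\qquad m=|V_n|,\qquad\mathcal I_n=\{i:X_i\in V_n,\ R_i\in I\}.$$

Then $m/|W_n|\to1$, see [7].

Let $\sigma$ be the uniform distribution on the unit sphere. The *free fraction* of the sphere of radius $r$ about $X_i$ is

$$v_i(r)=\sigma\Big(\Big\{u:X_i+ru\notin\bigcup_{j\ne i}B(X_j,R_j)\Big\}\Big).$$

As a function of $r$, it does not involve $R_i$. In the plane it has square-root singularities at tangencies, where its derivative is not square integrable. We therefore use the regularized weight

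$$w_i(r)=\sup\Big\{t\in[0,1]:\int_r^{r+t}v_i(s)^{-8}\,ds\le1\Big\},\qquad r\in I.\tag{3.1}$$

Put $\ell=4b+3$ and $L=\ell\sqrt d$. Let $N_i\ge1$ be the number of grains hitting $B(X_i,L)$. Let $\rho_i$ be the minimum of $1$ and the distance from $X_i$ to the nearest other germ. We assume:

**(B1)** $\mathsf P(R_0\in I)>0$, and $F$ has a strictly positive Lipschitz density $f$ on $I$.

**(B2)** $\mathsf P^o(v_0(r)>0)>0$ for every $r\in I$.

**(B3)** $\mathsf E^o\big[N_0^4\,\rho_0^{-3/2}\big]<\infty$.

Condition (B2) says that balls of every radius in $I$ can be seen. By the argument for (2.1), it follows from (S) and also from (N). Condition (B3) holds for hard-core processes, including randomly shifted lattices. It also holds whenever $\Psi$ has bounded product densities up to order six. To see this, bound $\rho_0^{-3/2}$ by $1+\sum_{0<\|X_j\|\le1}\|X_j\|^{-3/2}$ and expand into factorial moments.

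**Lemma 1:** *There is $C_0=C_0(d,a)\ge1$ such that, with $H_i=C_0N_i\rho_i^{-1/2}$,*

$$|v_i(r)-v_i(s)|\le H_i|r-s|^{1/2},\qquad r,s\in[a,b+1].$$

**Proof:** A ball of radius $R$ centred at $X_i+\rho e$, where $\|e\|=1$, covers the directions $u$ with

$$\langle u,e\rangle\ge\gamma(r):=\frac{r^2+\rho^2-R^2}{2r\rho}.$$

Since $\gamma'(r)=1/\rho-\gamma(r)/r$, the truncation of $\gamma$ to $[-1,1]$ is Lipschitz on $[a,\infty)$ with constant $1/\rho+1/a$. For $d\ge2$, the df of $\langle u,e\rangle$ under $\sigma$ is Hölder continuous of order $1/2$. Now sum over the at most $N_i$ relevant balls. □

**Lemma 2:** *The function $w_i$ is continuously differentiable on $I$. If $v_i(r)=0$, then $w_i(r)=w_i'(r)=0$. If $v_i(r)>0$, then $w_i(r)>0$ and*

$$w_i'(r)=\Big(\frac{v_i(r+w_i(r))}{v_i(r)}\Big)^8-1.\tag{3.2}$$

*Moreover, with $C=C(a,b)$,*

$$\sup_I|w_i'|+\int_Iw_i'(r)^2\,dr\le CH_i^{8/3},\qquad|w_i'(r)-w_i'(s)|\le CH_i^3|r-s|^{1/80}.\tag{3.3}$$

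**Proof:** We drop the index $i$. By Lemma 1, $v^{-8}$ is not integrable on either side of a zero of $v$. Hence $w$ vanishes at these zeros. If $y:=v(r)>0$, then $v>0$ on $[r,r+w(r)]$ and the integral of $v^{-8}$ over this interval equals one. Implicit differentiation gives (3.2).

Suppose first that $y^6\le2^{-8}H^{-2}$. Then $v\le2y$ on $[r,r+(2y)^8]$, so $w(r)\le(2y)^8$. It follows that $|v(r+w(r))/y-1|\le16Hy^3\le1$ and $|w'(r)|\le CHy^3$. In the opposite case $|w'(r)|\le y^{-8}\le CH^{8/3}$. In both cases,

$$|w'(r)|\le C\min\{H^{8/3},\,H^3v(r)\}.\tag{3.4}$$

Near a zero $r_*$ of $v$ we have $w(r)\le(2H)^8|r-r_*|^4$. So $w'(r_*)=0$, and (3.4) holds on all of $I$. Since $w'\ge-1$ and $0\le w\le1$, we have $\int_I|w'|\le1+2(b-a)$. This proves the first bound in (3.3).

Let $z=|r-s|\le1$. If $\min\{v(r),v(s)\}\le z^{1/20}$, both values are at most $2Hz^{1/20}$, and (3.4) gives

$$|w'(r)-w'(s)|\le CH^4z^{1/20}.\tag{3.5}$$

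Otherwise, $r+w(r)$ and $s+w(s)$ differ by at most $CH^{8/3}z$. By (3.2), the left-hand side of (3.5) is then at most $CH^{7/3}z^{1/2-8/20}+CHz^{1/2-9/20}$, so (3.5) holds again. Multiplying the $1/4$-th power of (3.5) by the $3/4$-th power of the bound $CH^{8/3}$ proves the second part of (3.3). For $z>1$ it follows from the first part. □

The values $w_i(R_i)$ and $w_i'(R_i)$, $i\in\mathcal I_n$, can be read from $\Xi\cap W_n$. If $v_i(R_i)=0$, both vanish, so the ball need not be detected. The balls with $v_i(R_i)>0$ are exactly those whose spheres meet $\partial\Xi$ in a set of positive surface measure. Distinct spheres intersect in null sets, so their centres and radii are determined by $\partial\Xi$. Finally, for $s>R_i$ we have $v_i(s)=\sigma(\{u:X_i+su\notin\Xi\})$, and (3.1), (3.2) use $v_i$ only on $[R_i,R_i+1]$. Thus the measures

$$M_n^0=\frac1m\sum_{i\in\mathcal I_n}w_i(R_i)\,\delta_{R_i},\qquad M_n^1=\frac1m\sum_{i\in\mathcal I_n}w_i'(R_i)\,\delta_{R_i}$$

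are observable.

Let $\mathcal G$ be the $\sigma$-field generated by the germs, the indicators $\mathbf 1\{R_i\in I\}$ and the radii outside $I$. Given $\mathcal G$, the radii in $I$ are i.i.d. with density $f$. Write $\mathsf E_{\mathcal G}$ for the conditional expectation and put

$$\bar w_n(r)=\frac1m\sum_{i\in\mathcal I_n}\mathsf E_{\mathcal G}\,w_i(r),\qquad\bar w(r)=\lambda\,\mathsf P(R_0\in I)\,\mathsf E^ow_0(r).$$

By (3.3) and (B3), both may be differentiated under the expectation. By (B2), $\bar w>0$ on $I$. Since the function $w_i$ does not involve $R_i$, we get the key identities

$$\mathsf E_{\mathcal G}M_n^0(dr)=\bar w_n(r)f(r)\,dr,\qquad\mathsf E_{\mathcal G}M_n^1(dr)=\bar w_n'(r)f(r)\,dr.\tag{3.6}$$

The ratio of the two densities is $(\log\bar w_n)'$, whatever the configuration of germs.

Divide $I$ into $\lceil\sqrt m/\log m\rceil$ intervals $I_l$ of equal length $h$. With the convention $0/0=0$, define

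$$\hat\beta_n(r)=\frac{M_n^1(I_l)}{M_n^0(I_l)}\quad(r\in I_l),\qquad\hat w_n(t)=\exp\int_a^t\hat\beta_n(r)\,dr,$$

$$\hat F_n(t)=\sum_{i\in\mathcal I_n}\frac{w_i(R_i)}{\hat w_n(R_i)}\,\mathbf 1\{R_i\le t\}\Big/\sum_{i\in\mathcal I_n}\frac{w_i(R_i)}{\hat w_n(R_i)}.\tag{3.7}$$

To describe the limit, let $\Gamma(t,r)=F(t\wedge r)-F(t)F(r)$. For $R_i\in I$ put $\tau_i=1+|w_i'(R_i)|$ and

$$\xi_i(t)=\big(\mathbf 1\{R_i\le t\}-F(t)\big)\frac{w_i(R_i)}{\bar w(R_i)}+\frac{\Gamma(t,R_i)}{f(R_i)}\Big(\frac{w_i}{\bar w}\Big)'(R_i).\tag{3.8}$$

For $R_i\notin I$ put $\tau_i=\xi_i(t)=0$. Then $|\xi_i(t)|\le C\tau_i$. The product $f(R_i)\xi_i(t)$ is the derivative at $R_i$ of $\Gamma(t,\cdot)w_i/\bar w$, which vanishes at $a$ and $b$. Hence $\mathsf E_{\mathcal G}\xi_i(t)=0$, an identity of the type used in Stein's method [15]. Define

$$\Sigma(s,t)=\lambda\,\mathsf E^o\Big[\xi_0(s)\sum_{j\ge0:\ \|X_j\|\le L}\xi_j(t)\Big].\tag{3.9}$$

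By (3.3), (B1) and (B3), $\mathsf E^oN_0\tau_0^2<\infty$. The inequality $2\tau_0\tau_j\le\tau_0^2+\tau_j^2$ and the symmetry of Palm distributions in pairs of points give

$$\mathsf E^o\sum_{\|X_j\|\le L}\tau_0\tau_j\le\mathsf E^oN_0\tau_0^2<\infty.\tag{3.10}$$

So $\Sigma$ is finite, and it is continuous by dominated convergence.

Given $\mathcal G$, the pair $(R_i,w_i)$ depends only on the radii at germs within distance $2b+1$ of $X_i$. Tile $\mathbb R^d$ by cubes of side $\ell$, and colour them periodically with $2^d$ colours so that adjacent cubes differ in colour. Sums over the cubes of one colour are conditionally independent. Consider summands

$$\phi_i=g_0(R_i)w_i(R_i)+g_1(R_i)w_i'(R_i)\tag{3.11}$$

with $\mathcal G$-measurable functions $g_0,g_1$. If $|g_0|,|g_1|\le\mathbf 1_J$ for an interval $J$, then the Cauchy-Schwarz inequality, applied over the colours and within each cube, gives

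$$\mathsf{Var}_{\mathcal G}\Big(\frac1{\sqrt m}\sum_{i\in\mathcal I_n}\phi_i\Big)\le2^d\Lambda_n(J),\qquad\Lambda_n(J):=\frac1m\sum_{i\in\mathcal I_n}\mathsf E_{\mathcal G}\big[N_i\tau_i^2\mathbf 1_J(R_i)\big].\tag{3.12}$$

**Lemma 3:** *Assume* (B1)–(B3), *and let $I_*$ be a countable dense subset of $I$ containing $b$. Every subsequence has a further subsequence along which the following hold, conditionally on almost every realization of $\mathcal G$.*

(a) *$\bar w_n\to\bar w$ and $\bar w_n'\to\bar w'$ uniformly. The $\bar w_n'$ are Hölder continuous of order $1/80$ with a common constant, and $\Lambda_n(I)$ is bounded.*

(b) *If the functions $g_0,g_1$ in* (3.11) *depend on $n$ but are uniformly bounded, then the conditionally centred versions of $t\mapsto m^{-1/2}\sum_{i\in\mathcal I_n}\phi_i\mathbf 1\{R_i\le t\}$ are asymptotically tight and equicontinuous in probability.*

(c) *The finite-dimensional distributions of $m^{-1/2}\sum_{i\in\mathcal I_n}\xi_i(t)$, $t\in I_*$, converge to centred normal laws with covariance $\Sigma$.*

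**Proof:** An independently marked ergodic process is ergodic. For translation covariant, Palm integrable marks $\zeta_i$, the mean ergodic theorem [13] gives

$$\frac1m\sum_{X_i\in V_n}\mathsf E_{\mathcal G}\zeta_i\longrightarrow\lambda\mathsf E^o\zeta_0\quad\text{in }L^1.$$

We use only countably many $L^1$-limits below, and pass to a subsequence along which all of them hold almost surely.

(a) The averages of $\mathsf E_{\mathcal G}H_i^3$ are bounded, $\bar w_n\to\bar w$ on $I_*$, and $\Lambda_n(I)$ converges. Now apply (3.3) and the Arzelà-Ascoli theorem.

(b) The measures $\Lambda_n$ have no atoms. Their df's converge on $I_*$ to a continuous function, and hence converge uniformly. Let $T_z$ be the sum of the $\tau_i$, $i\in\mathcal I_n$, over the cube $z$. For integers $M$,

$$\limsup_n\frac1m\sum_z\mathsf E_{\mathcal G}T_z^2\mathbf 1\{T_z>M\}\le\lambda\mathsf E^o\Big[N_0\tau_0^2\,\mathbf 1\Big\{\sum_{\|X_j\|\le L}\tau_j>M\Big\}\Big]\underset{M\to\infty}{\longrightarrow}0.\tag{3.13}$$

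We use the bracketing theorem [16, Theorem 2.11.9]. It gives asymptotic tightness and equicontinuity of a centred sum of independent processes $Z_{nz}$ on $I$ under three conditions:

- $\sum_z\mathsf E\|Z_{nz}\|_\infty\mathbf 1\{\|Z_{nz}\|_\infty>\eta\}\to0$ for each $\eta>0$;
- $\sup_{|s-t|<\eta_n}\sum_z\mathsf E(Z_{nz}(s)-Z_{nz}(t))^2\to0$ whenever $\eta_n\downarrow0$;
- uniformly in $n$, $I$ can be split into $O(\varepsilon^{-2})$ sets $J$ with $\sum_z\mathsf E\sup_{s,t\in J}(Z_{nz}(s)-Z_{nz}(t))^2\le\varepsilon^2$.

Let the $Z_{nz}$ be the contributions of the cubes of one colour. Then $\|Z_{nz}\|_\infty\le CT_z/\sqrt m$, so (3.13) gives the first condition. For an interval $J$, the sum in the third condition is at most $C\Lambda_n(J)$, which gives the other two. Adding the $2^d$ colours proves (b).

(c) The conditional covariance at $(s,t)$ equals $m^{-1}\sum\mathsf E_{\mathcal G}\xi_i(s)\xi_j(t)$, summed over $i,j\in\mathcal I_n$ with $\|X_i-X_j\|\le L$. Dropping the restriction $X_j\in V_n$ affects only germs $X_i$ within distance $L$ of $\partial V_n$, a region of volume $o(m)$. By (3.10), the covariance tends to $\Sigma(s,t)$ in $L^1$.

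Take a linear combination of finitely many coordinates, and truncate its unnormalized cube sums at $m^{1/10}$. By (3.13) and the colouring, the discarded part has variance $o(m)$. The truncated sums form a dependency graph with $O(m)$ vertices and degree less than $3^d$. By [1], a standardized sum over such a graph is asymptotically normal if the number of vertices, times the cube of the bound on the summands, is small compared with the variance to the power $3/2$. If the limiting variance is positive, this ratio is $O(m^{1+3/10-3/2})\to0$. If it is zero, Chebyshev's inequality suffices. The Cramér-Wold device completes the proof. □

**Theorem 2:** *Let $d\ge2$, let $\Psi$ be a simple stationary ergodic point process, and let the grains in* (1.1) *be balls. Assume* (B1)–(B3), *and let the inradii of the convex compact windows $W_n$ tend to infinity. Then*

$$Y_n:=\sqrt{|W_n|}\,\big(\hat F_n-F\big)\underset{n\to\infty}{\Longrightarrow}Y\qquad\text{in }D[a,b],$$

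*where $Y$ is a continuous centred Gaussian process with covariance* (3.9), *and $Y$ is not identically zero. The conditional law of $Y_n$ given $\mathcal G$ converges in probability to the same limit.*

**Proof:** It suffices to prove conditional convergence along a subsequence as in Lemma 3. We fix a realization of $\mathcal G$, and all stochastic orders refer to the conditional law.

Put $p_n=\bar w_nf$ and $\beta_n=\bar w_n'/\bar w_n$. For large $n$, the $p_n$ are uniformly Lipschitz and bounded away from zero, and the $\beta_n$ are uniformly bounded and uniformly Hölder of order $1/80$. Define step functions by

$$\tilde p_n=\frac1h\int_{I_l}p_n\,dr,\qquad\tilde\beta_n=\frac{\int_{I_l}\beta_np_n\,dr}{\int_{I_l}p_n\,dr}\qquad\text{on }I_l.$$

They converge uniformly to $\bar wf$ and $\bar w'/\bar w$. With $\tilde M_n^k=M_n^k-\mathsf E_{\mathcal G}M_n^k$, let

$$S_n(t)=\sqrt m\int_{[a,t]}\frac{d\tilde M_n^0}{\bar w_n},\qquad U_n(t)=\sqrt m\int_{[a,t]}\frac{d\tilde M_n^1-\tilde\beta_n\,d\tilde M_n^0}{\tilde p_n}.$$

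Lemma 3(b) applies to both processes. We first show that $D_n(t):=\int_a^t(\hat\beta_n-\beta_n)\,dr$ satisfies

$$\|\sqrt m\,D_n-U_n\|_\infty=o_P(1).\tag{3.14}$$

For the bias, note that $|\tilde\beta_n-\beta_n|\le Ch^{1/80}$. By the definition of $\tilde\beta_n$,

$$\int_{I_l}(\tilde\beta_n-\beta_n)\,dr=\int_{I_l}(\tilde\beta_n-\beta_n)\Big(1-\frac{p_n}{\tilde p_n}\Big)dr=O(h^{2+1/80}).$$

Adding the complete intervals in $[a,t]$ and one incomplete interval gives

$$\sup_t\Big|\int_a^t(\tilde\beta_n-\beta_n)\,dr\Big|=O(h^{1+1/80})=o(m^{-1/2}).$$

For the random part, put $x_l=\tilde M_n^0(I_l)$ and $y_l=\tilde M_n^1(I_l)-\tilde\beta_nx_l$, with $\tilde\beta_n$ evaluated on $I_l$. By (3.12), $\sum_l(x_l^2+y_l^2)=O_P(1/m)$. In particular $\max_l|x_l|/h=O_P(1/\log m)$. By (3.6), with probability tending to one we have on every $I_l$

$$\hat\beta_n-\tilde\beta_n=\frac{y_l}{h\tilde p_n+x_l}=\frac{y_l}{h\tilde p_n}+O\Big(\frac{|x_ly_l|}{h^2}\Big).$$

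The integral of the error term over $I$ is $O_P(1/(mh))=o_P(m^{-1/2})$. The integral of the main term over $[a,t]$, multiplied by $\sqrt m$, is the polygonal interpolation of $U_n$ at the endpoints of the $I_l$. Equicontinuity of $U_n$ now proves (3.14).

Since $\hat w_n=e^{D_n}\bar w_n/\bar w_n(a)$, we can write $\hat F_n=K_n/K_n(b)$ with

$$K_n(t)=\int_{[a,t]}e^{-D_n}\,dF_n^*,\qquad F_n^*(t)=\int_{[a,t]}\frac{dM_n^0}{\bar w_n}=F(t)+\frac{S_n(t)}{\sqrt m}.$$

By (3.14), uniformly in $t$,

$$\sqrt m\,\big(K_n(t)-F(t)\big)=S_n(t)-\int_{[a,t]}U_n\,dF_n^*+o_P(1).$$

Here $F_n^*$ may be replaced by $F$. Indeed, $F_n^*$ is monotone and tends to $F$ uniformly in probability, while $U_n$ is uniformly close to a step function on a fixed fine grid with high probability. Consequently,

$$Y_n(t)=S_n(t)-F(t)S_n(b)-\int_a^tU_n\,dF+F(t)\int_a^bU_n\,dF+o_P(1)\tag{3.15}$$

uniformly in $t$. So $Y_n$ is asymptotically tight and equicontinuous.

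By Fubini's theorem, the two integral terms in (3.15) add up to $\int_I\Gamma(t,r)\,dU_n(r)$. For fixed $t$, the main part of (3.15) is therefore a centred, normalized sum of terms (3.11). Their coefficient functions converge uniformly to those of (3.8). By (3.12),

$$Y_n(t)=\frac1{\sqrt m}\sum_{i\in\mathcal I_n}\xi_i(t)+o_P(1).$$

Lemma 3(c) and the continuity of $\Sigma$ identify the limit.

Finally, for $R_i\in I$ write $\xi_i(t)$ as the non-negative term $\mathbf 1\{R_i\le t\}w_i(R_i)/\bar w(R_i)$ plus a remainder bounded by $CF(t)\tau_i$. As $t\downarrow a$, the products in (3.9) that involve a remainder contribute $o(F(t))$, by (3.10) and dominated convergence. The other products are non-negative. By Jensen's inequality, the one with $j=0$ contributes at least $F(t)/(\lambda\mathsf P(R_0\in I))$. Thus $\Sigma(t,t)>0$ for $t>a$ close to $a$. □

**Remark 3:** Suppose that all radii lie in $I$ and that the germs are more than $2b+1$ apart. Then $w_i\equiv1$, (3.7) is the ordinary empirical df of the radii with germs in $V_n$, and $\Sigma=\Gamma/\lambda$. This is the Brownian bridge limit of [7].

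**Remark 4:** No mixing condition is needed because (3.6) holds conditionally on $\mathcal G$. Fluctuations of the germs, and of the regions hidden by very large balls, cancel in (3.7) to first order. For the same reason, with Poisson germs the only moment of the radius needed is $\mathsf ER_0^d$.

## 4 Kolmogorov-Smirnov test

The covariance $\Sigma$ depends on the unknown germ process, but it need not be estimated. We compare estimates from a fixed number of subsamples, a device familiar from [10].

Fix $k\ge2$. Let $W_n^{(1)},\dots,W_n^{(k)}$ be translates of one convex compact set, at mutual distances greater than $2b$, with inradius tending to infinity. Let $\hat F_n^{(l)}$ be the estimator (3.7) in $W_n^{(l)}$, and let $\bar F_n$ be the average of these $k$ estimators. For $1\le j\le k-1$, let $c_{n,j}$ be the $j$-th largest of the numbers

$$\frac{\big\|\hat F_n^{(1)}+\dots+\hat F_n^{(l)}-l\,\hat F_n^{(l+1)}\big\|_\infty}{\sqrt{l(l+1)}},\qquad l=1,\dots,k-1.$$

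**Corollary:** *Under the assumptions of Theorem 2,*

$$\mathsf P\Big(\sqrt k\,\sup_{t\in I}|\bar F_n(t)-F(t)|>c_{n,j}\Big)\underset{n\to\infty}{\longrightarrow}\frac jk.$$

*If $F$ is replaced in this event by a df $F_0\ne F$ on $I$, the probability tends to one.*

**Proof:** Given $\mathcal G$, the estimator $\hat F_n^{(l)}$ depends only on radii at germs within distance $b$ of $W_n^{(l)}$. The $k$ estimators are thus conditionally independent. By the last assertion of Theorem 2, their normalized errors converge jointly to $k$ independent copies of $Y$.

The process $\sqrt k(\bar F_n-F)$ and the $k-1$ contrasts above arise from these errors by the orthogonal Helmert transformation. After normalization, they too converge to $k$ independent copies of $Y$.

The law of $\|Y\|_\infty$ has no atoms: $x\mapsto\log\mathsf P(\|Y\|_\infty\le x)$ is finite and concave on $(0,\infty)$, see [3], and $\mathsf P(Y\equiv0)=0$. In the limit, the rank of the first norm among the $k$ norms is therefore uniform. This proves the first claim. The second follows since $c_{n,j}\to0$ and $\|\bar F_n-F\|_\infty\to0$ in probability. □

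For $k=20$, for example, $\bar F_n\pm c_{n,1}/\sqrt{20}$ is an asymptotic 95% confidence band for $F$. It is computed from the union set alone.

## 5 Concluding Remarks and Examples

Three examples show why Theorem 1 needs small grains, connected grains and distinct germs.

Let $\Psi$ be a Matérn cluster process: Poisson parents each have a Poisson number of offspring, uniformly distributed in the unit ball around the parent. Attach balls to the offspring. The unions over the non-empty clusters form a Poisson process of compact sets, so $\Xi$ is also a Boolean model with a different grain distribution. Both representations satisfy (P) and (N).

1. If all radii equal one, every cluster union is connected, since each of its balls contains the parent. Only (S) fails.
2. If the radii are uniform on $(0,1)$, both representations satisfy (S). Only the connectedness of the grains in the second one fails.
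3. If every germ of a model is doubled, balls with radius df $F$ produce the same union as single germs with radius df $F^2$. So multiple germs must be excluded.

Several questions remain open. We do not know whether (P) and the alternative between (T) and (N) can be dropped for simple germ processes, nor whether the law of $\Psi$ is determined when $\Xi$ has an unbounded component. Theorem 1 gives no rate of estimation for general shapes. Theorem 2 is limited to balls and to a compact interval of radii, and we make no claim that the weights (3.1) are efficient.
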